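# The Cost of Manipulating an Oblivious Fairness Audit: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness audit is informative only if the provider cannot cheaply falsify its answers. In the RESPIR protocol of Godinot et al. (2026), the provider commits to predictions on a candidate set, and the auditor inspects a hidden random subset. Their main theorem gives a number of output flips that is *sufficient* to pass with probability $1-\delta$. We determine the number that is *necessary and sufficient*. Unless the tolerance is very small, our explicit formula has additive error $O\big((N_{\min}/n_{\min})\log(1/\delta)\big)$ for $\delta\le1/2$, where $N_{\min}$ and $n_{\min}$ are the smallest group sizes in the candidate and audit sets. At a fixed sampling fraction and confidence level, this error is a constant number of flips, whereas the earlier bound overshoots by order $\sqrt{N_{\min}}$. We also characterize the cost at every tolerance, and find a threshold below which it scales with the whole candidate set instead of the minority group. The characterization extends to many groups and to equalized odds.

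## 1 Introduction

Regulators increasingly rely on audits to decide whether a machine learning model treats protected groups fairly. The provider, however, controls the interface being audited. If it recognizes the auditor's queries, it can alter a few answers and leave its deployed model unchanged.

Godinot, Azogagh, Ferry and Gambs (2026) address this problem with RESPIR, which hides the audit set $S$ inside a candidate set $C$ using Private Information Retrieval (PIR). Suppose that the demographic parity gap on $C$ exceeds the tolerance $\varepsilon$ by $\Delta$. Their Theorem 1 states that

$$
\big\lceil N_{\min}(\Delta+\gamma)\big\rceil \text{ flips},\qquad \gamma=\sqrt{2\ln(4/\delta)/n_{\min}}, \tag{1}
$$

suffice to pass with probability $1-\delta$. This is the cost of one attack, available when $\varepsilon\ge\gamma$. It does not exclude cheaper attacks, and the auditor's protection depends on the cheapest one.

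In this work, we determine the cost $m^\star$ of the cheapest attack. We make three contributions.

- We prove a lower bound on $m^\star$ against every strategy, together with a matching attack (Theorem 1). For unbalanced groups and large samples, the margin $\gamma$ in (1) becomes $\Phi^{-1}(1-\delta)$ times the standard deviation of the audit at the pass boundary. The error has order $N_{\min}/n_{\min}$, which no formula continuous in $\varepsilon$ can improve.
- We cover every tolerance, including $\varepsilon<\gamma$, a range containing all seven experiments of Godinot et al. (Corollary 2). Below an explicit threshold, equalizing the group rates no longer suffices, and the cost has order $|C|$ (Theorem 2).
- We extend the characterization to every Lipschitz function of group rates, and to audits whose group sample sizes are random (Theorem 4).

**Outline.** Section 2 reviews earlier work and Section 3 defines the game. Section 4 establishes the manipulation cost, which Section 5 evaluates on published audit configurations. Section 6 discusses scope and limitations.

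## 2 Background & Related Work

### 2.1 Audits and Manipulations

*Manipulating the evidence.* A provider can appear fair by biasing a disclosed sample (Fukuchi et al. 2020) or by supplying misleading explanations (Aïvodji et al. 2019).

*Manipulating after the audit.* Yan and Zhang (2022) and Godinot et al. (2024) study providers that switch to another model consistent with their answers. Verma et al. (2026) give lower bounds on the unfairness such a switch can add. In those games, the provider sees the audit set before acting. In ours, it commits first.

### 2.2 Related Work on Robust Auditing

*(1) Prior-based approaches.* Garcia Bourrée et al. (2025) detect manipulation by comparing answers with knowledge held privately by the auditor.

*(2) Cryptographic approaches.* Luck et al. (2026) certify demographic parity with completeness and soundness thresholds separated by a concentration margin. The closest work is Godinot et al. (2026), from which we take the protocol, the threat model and the canary model. Their appendix sharpens (1) using the inequality of Bardenet and Maillard (2015). That refinement is the best earlier bound we know, and it also rests on a sufficient condition for passing.

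*(3) Election audits.* Comparison audits check committed records against trusted ones, possibly within strata (Ottoboni et al. 2018). Our canary allocation in Section 4.3 borrows this idea.

### 2.3 Gaussian Quantile Approximation

Exponential inequalities for sampling without replacement (Hoeffding 1963; Greene and Wellner 2017) bound tails from above. A sharp converse also needs bounds from below. Berry–Esseen estimates (Lahiri and Chatterjee 2007) supply these only when their additive error is smaller than $\delta$.

We instead use a quantile inequality of Tusnády's type. Such inequalities are classical for binomial laws (Bretagnolle and Massart 1989; Carter and Pollard 2004), and have versions for hypergeometric laws (Castelle and Laurent-Bonvalot 1998) and other statistics (Mason and Zhou 2012). For completeness, we prove the explicit version we need, using the Poisson Stein operator of Chen (1975). Chatterjee (2012) previously obtained couplings of this type by Stein's method.

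We also use the following result of Vatutin and Mikhailov (1982): a hypergeometric count in $n$ draws is distributed as a sum of $n$ independent, possibly degenerate, Bernoulli variables.

## 3 The Oblivious Auditing Game

### 3.1 Oblivious Fairness Auditing

The candidate set consists of two groups, of sizes $N_0,N_1\ge2$. The provider commits to a binary label for each candidate. The auditor then samples $n_a\ge1$ members of group $a$ uniformly without replacement, independently across groups. This is RESPIR conditional on $(n_0,n_1)$, as in the proof of (1). Appendix C removes the conditioning.

Put $N=N_0+N_1$ and $n=n_0+n_1$, and assume $n<N$. Write

$$
n_{\min}=\min(n_0,n_1),\qquad w=1/n_{\min},\qquad \rho=N_{\min}/n_{\min}\ge1,
$$

where $N_{\min}$ and $N_{\max}$ are the smaller and larger of $N_0,N_1$.

Let $d_S$ be the sampled positive rate in group 1 minus that in group 0. The provider passes if $|d_S|\le\varepsilon$, where $\varepsilon\ge0$. If the committed positive rates are $x=(x_0,x_1)$, then $d_S$ has mean and variance

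$$
g(x)=x_1-x_0,\qquad \sigma(x)^2=\sum_{a=0}^1 v_a x_a(1-x_a),\qquad v_a=\frac{N_a-n_a}{n_a(N_a-1)}.
$$

We use these formulas on all of $[0,1]^2$. Since $v_a\le w$,

$$
\sigma(x)^2\le w/2,\qquad |\sigma(x)^2-\sigma(y)^2|\le w\|x-y\|_1. \tag{2}
$$

The Bernoulli representation and Hoeffding's inequality give, for either sign and $t\ge0$,

$$
\Pr\big(\pm(d_S-g(x))\ge t\big)\le e^{-t^2/w}. \tag{3}
$$

### 3.2 Manipulating an Oblivious Audit

Let $p_0,p_1$ be the positive rates of the deployed model on $C$, and assume that $\Delta=|p_1-p_0|-\varepsilon>0$. Exchanging the groups or complementing all labels leaves the game unchanged. We therefore assume $N_1=N_{\min}$ and $p_1>p_0$.

Call $x\in[0,1]^2$ *attainable* if each $N_ax_a$ is an integer. The fewest flips producing such rates is

$$
\operatorname{cost}(x)=N_0|x_0-p_0|+N_1|x_1-p_1|.
$$

For $\delta\in(0,1)$, the *manipulation cost* is

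$$
m^\star=\min\{\operatorname{cost}(x): x\text{ attainable},\ \Pr\nolimits_x(|d_S|\le\varepsilon)\ge1-\delta\}.
$$

Randomizing among labelings with fewer than $m^\star$ flips cannot reach probability $1-\delta$, because it only averages their passing probabilities.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Throughout, $t^+=\max(t,0)$ and

$$
z=\Phi^{-1}(1-\delta),\qquad \bar z=\Phi^{-1}(1-\delta/2),\qquad L=\ln\frac1{\min(\delta,1-\delta)}.
$$

The bound $\bar\Phi(u)\le\frac12e^{-u^2/2}$ for $u\ge0$ and the concavity of $\phi\circ\Phi^{-1}$ give, respectively,

$$
-\sqrt{2L}\le z\le\bar z\le\sqrt{2L},\qquad (\Phi^{-1})'(p)\le\sqrt{2\pi}\,e^L\ \text{ if }\min(p,1-p)\ge \tfrac12e^{-L}. \tag{4}
$$

## 4 Manipulation Difficulty Analysis

### 4.1 The Manipulation Cost

To bring its gap down to $\varepsilon$, the provider can raise the majority rate by some $b\in[0,\Delta]$ and lower the minority rate by $\Delta-b$. The resulting rates are $y(b)=(p_0+b,\,p_0+b+\varepsilon)$. Define

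$$
m^\circ(u)=\min_{0\le b\le\Delta}\Big\{N_{\min}\big(\Delta+u\,\sigma(y(b))\big)+(N_{\max}-N_{\min})\,b\Big\}. \tag{5}
$$

The expression in braces equals $\operatorname{cost}(y(b))+N_{\min}u\,\sigma(y(b))$.

**Theorem 1 (Manipulation cost of RESPIR).** *Let $\delta\in(0,1)$.*

*(i) Necessity. At every tolerance,*

$$
m^\star\ge m^\circ(z)-\big(3+\tfrac32z^2\big)\rho.
$$

*(ii) Sufficiency. Let $r_H=\sqrt{w\ln(2/\delta)}$. If $\varepsilon\ge r_H+w$, then with $z'=\Phi^{-1}(1-\delta+e^{-n_{\min}\varepsilon^2})$,*

$$
m^\star\le m^\circ(z')^++(6+3z'^2)\rho+1.
$$

*(iii) Matching bounds. If $n_{\min}\varepsilon^2\ge L+\frac12\ln n_{\min}+3$, then*

$$
\big|m^\star-m^\circ(z)^+\big|\le(8+6L)\,\frac{N_{\min}}{n_{\min}}.
$$

*Proof.* We use two lemmas stated in Section 4.4. Put $c(u)=3/2+u^2/4$. By Lemma 1, for any attainable rates, either sign and all real $u,\tau$,

$$
\pm g+u\sigma+wc(u)\le\tau\ \Longrightarrow\ \Pr(\pm d_S>\tau)\le\bar\Phi(u), \tag{6}
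$$

$$
\Pr(\pm d_S>\tau)\le\bar\Phi(u)\ \Longrightarrow\ \pm g+u\sigma-wc(u)\le\tau. \tag{7}
$$

The provider controls $\sigma$ as well as $g$. Lemma 2 limits what it gains from this.

*(i)* Let $x$ pass with probability at least $1-\delta$, and put $\eta=wc(z)$. By (7),

$$
g(x)+z\sigma(x)\le\varepsilon+\eta. \tag{8}
$$

Let $b$ be the point of $[0,\Delta]$ nearest to $x_0-p_0$. Set $y=y(b)$, $s=\sigma(y)$ and $\ell=\|x-y\|_1$. By the choice of $b$, we have $|x_0-p_0|=b+|x_0-y_0|$. We claim that some $r\in\{\ell,-\ell\}$ satisfies

$$
\operatorname{cost}(x)\ge\operatorname{cost}(y)+N_1r,\qquad g(x)\ge\varepsilon-r. \tag{9}
$$

- If $x_1\le y_1$ or $b=\Delta$, then $|x_1-p_1|=\Delta-b+|x_1-y_1|$. Since $N_0\ge N_1$, (9) holds with $r=\ell$.
- Otherwise, $x_1>y_1$ and $x_0\le y_0$, so $g(x)=\varepsilon+\ell$. Also $|x_1-p_1|\ge\Delta-b-\ell$. Thus (9) holds with $r=-\ell$.

If $r\ge zs$, then (9) gives $\operatorname{cost}(x)\ge m^\circ(z)$. Otherwise, (8) and (9) give $z\sigma(x)-\eta\le r<zs$, and hence

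$$
\ell=|r|\le |z|(\sigma(x)+s)+\eta.
$$

Lemma 2 with $\beta=\eta$ now yields

$$
r\ge z\sigma(x)-\eta\ge zs-\tfrac98z^2w-\tfrac32\eta. \tag{10}
$$

The two subtracted terms total $w(\frac94+\frac32z^2)$. Substituting into (9) proves (i).

*(ii)* Put $\theta=e^{-\varepsilon^2/w}$, so that $\theta\le\delta/2$. Let $b$ attain $m^\circ(z')$, and set

$$
y=y(b),\quad s=\sigma(y),\quad E=w(6+3z'^2),\quad r=\min(r_H,\,z's+E),\quad t=(\Delta+r)^+.
$$

The provider flips $j_0=\lfloor N_0\min(b,t)\rfloor$ zeros in group 0 and $j_1=\lceil N_1(t-j_0/N_0)\rceil$ ones in group 1. The gap decreases by an amount in $[t,t+w)$, so the new rates $x$ satisfy

$$
0\le\varepsilon-r_H-w\le g(x)\le\varepsilon-r.
$$

In particular $p_0\le x_0\le x_1\le p_1$, so the required zeros and ones exist. If $t=0$, nothing is flipped. Otherwise,

$$
j_0+j_1\le N_1(\Delta+r)+(N_0-N_1)b+1\le m^\circ(z')+N_1E+1.
$$

Since $g(x)\ge0$, (3) gives $\Pr(d_S<-\varepsilon)\le\theta$. It remains to show that $\Pr(d_S>\varepsilon)\le\delta-\theta$. If $r=r_H$, then (3) bounds this probability by $\delta/2\le\delta-\theta$.

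Suppose instead that $r=z's+E$. Without rounding, the new rates would be at $\ell_1$-distance $|t-\Delta|\le|r|$ from $y$. Rounding adds at most $2/N_0+1/N_1\le3w$. Lemma 2 therefore applies with $u=z'$ and $\beta=E+3w$, and

$$
\begin{aligned}
g(x)+z'\sigma(x)+wc(z')
&\le\varepsilon-E+\tfrac98z'^2w+\tfrac12(E+3w)+wc(z')\\
&=\varepsilon-\tfrac12E+w\big(3+\tfrac{11}8z'^2\big)\le\varepsilon.
\end{aligned}
$$

By (6), $\Pr(d_S>\varepsilon)\le\bar\Phi(z')=\delta-\theta$.

*(iii)* The hypothesis gives $\varepsilon\ge w$. As $\varepsilon<1$, it also gives

$$
(\varepsilon-w)^2/w\ge n_{\min}\varepsilon^2-2\ge L+1\ge\ln(2/\delta).
$$

Thus (ii) applies. Moreover, $\theta\le e^{-L-3}\sqrt w$ and $z\le z'\le\bar z$. By (4), $z'-z\le\sqrt w$ and $z^2,z'^2\le2L$. By (2), $m^\circ(z')\le m^\circ(z)+\rho$. Combining (i), (ii), $m^\star\ge0$ and $\rho\ge1$ proves (iii). ∎

For $\delta\le1/2$, the objective defining $m^\circ(z)$ is concave in $b$, so its minimum is at an endpoint. By (2), it is at $b=0$ whenever $(N_{\max}-N_{\min})\Delta\ge zN_{\min}\sqrt{w/2}$. In that case, (iii) reads

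$$
m^\star=N_{\min}\big(\Delta+z\,\sigma(p_0,p_0+\varepsilon)\big)+O\!\Big(\frac{N_{\min}}{n_{\min}}\ln\frac1\delta\Big).
$$

Theorem 1 strengthens (1) in three ways.

First, it bounds every strategy from below, including those of providers content with a small chance of passing.

Second, it identifies the correct margin. Both $\gamma$ and its finite-population refinement are at least $\sqrt{2\ln(4/\delta)}\,\sigma(x)$ for every $x$. At $\delta=0.2$, this coefficient is $2.45$, while the correct one is $0.84$.

Third, sufficiency holds on a wider range. If $\gamma\le\varepsilon<1$, then $w<\ln2$, so $(r_H+w)^2\le2r_H^2+2w^2\le\gamma^2$ and (ii) applies. Running its construction with $b=0$ and $r=r_H$ also gives $m^\star\le\lceil N_{\min}(\Delta+r_H)\rceil$. Since $r_H<\gamma/\sqrt2$, the margin improves at small sample sizes too.

**Optimality of the error.** Take $n_0=n_1$ and $\delta=1/2$, so that $m^\circ(z)=N_{\min}\Delta$. Since $d_S$ is a multiple of $w$, the cost $m^\star$ is constant in $\varepsilon$ on each interval $[jw,(j+1)w)$. Over 54 consecutive steps within the range of (iii), it decreases by at least $54\rho-2(8+6\ln2)\rho>27\rho$. One jump therefore exceeds $\rho/2$. Any approximation continuous in $\varepsilon$ must err by at least $\rho/4$ somewhere.

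**Illustrative Example.** Let $N_0=80{,}000$ and $N_1=20{,}000$, with half of each group sampled. Take $p_0=0.10$, $p_1=0.16$ and $\varepsilon=\delta=0.05$. Formula (1) gives 793 flips, and its finite-population refinement gives 515. Here $m^\circ(z)\approx290.1$, and parts (i) and (ii) show that $276\le m^\star\le319$.

### 4.2 Strict Tolerances

When $\varepsilon$ is small, even equal rates may fail because of sampling noise. The provider must then reduce the variance by moving both rates toward 0 or toward 1. Define

$$
H(\tau)=\min\big\{\operatorname{cost}(\xi,\xi):\ \xi\in[0,1],\ \bar z\,\sigma(\xi,\xi)\le\tau^+\big\}.
$$

**Theorem 2 (Manipulation at strict tolerances).** *Let $\delta\le1/2$ and $\bar\eta=(3+\bar z^2)w$. At every tolerance,*

$$
H(\varepsilon+\bar\eta)-N_{\min}(\varepsilon+\bar\eta)\le m^\star\le H(\varepsilon-\bar\eta)+1.
$$

*Proof.* Let $x$ pass with probability at least $1-\delta$. Write $\Pr(\pm d_S>\varepsilon)=\bar\Phi(u_\pm)$ with $u_\pm\in[0,\infty]$. Convexity of $\bar\Phi$ on $[0,\infty)$ gives $u_++u_-\ge2\bar z$.

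Choose $u'_\pm\in[0,u_\pm]$ with sum $2\bar z$. Averaging the two instances of (7) gives

$$
\bar z\,\sigma(x)\le\tau_1:=\varepsilon+w(3+\bar z^2)/2.
$$

Taking $u=0$ in (7) gives $|g(x)|\le\tau_1$. By (2),

$$
\bar z^2\sigma(x_0,x_0)^2\le\tau_1^2+\bar z^2w\tau_1\le(\tau_1+\bar z^2w/2)^2\le(\varepsilon+\bar\eta)^2.
$$

The lower bound follows from $\operatorname{cost}(x)\ge\operatorname{cost}(x_0,x_0)-N_1|g(x)|$.

For the upper bound, let $\xi$ attain $H(\varepsilon-\bar\eta)$. If $\varepsilon\le\bar\eta$, then $\xi\in\{0,1\}$ because $n<N$, and a constant labeling always passes.

Otherwise, round each coordinate of $(\xi,\xi)$ to the nearest attainable value. This adds at most 1 to the cost. The resulting rates satisfy $|g(x)|\le w$ and, by (2), $\sigma(x)\le\sigma(\xi,\xi)+w$. Therefore

$$
|g(x)|+\bar z\sigma(x)+wc(\bar z)\le\varepsilon-\bar\eta+w\big(1+\bar z+c(\bar z)\big)\le\varepsilon.
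$$

By (6), each tail has probability at most $\delta/2$. ∎

This locates a transition at $\varepsilon_c=\bar z\,\sigma(p_0,p_0)$. To see it, fix $\delta\le1/2$ and $0<p_0<p_1\le1/2$, and let $n_{\min}\to\infty$ with $n_a\le N_a/2$.

- If $\varepsilon\to0$ with $\varepsilon\ge\varepsilon_c+\bar\eta$, then $\xi=p_0$ is optimal and $m^\star\sim N_{\min}(p_1-p_0)$.
- If $\varepsilon=\bar z\,\sigma(\xi,\xi)$ for a fixed $\xi\in(0,p_0)$, then $\bar\eta/\varepsilon\to0$ and
$$
m^\star\sim N_0(p_0-\xi)+N_1(p_1-\xi).
$$

In the second case, a constant fraction of all candidates must be falsified, however small the minority is.

### 4.3 Consequences for Detection

A *canary* is a candidate whose deployed prediction the auditor learns externally. Following Godinot et al., each falsified canary exposes the provider independently with probability $q$. With $k$ independent uniform canaries, $m$ flips are detected with probability $1-(1-qm/N)^k$.

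For fixed $\varepsilon>0$ and $\delta$, Theorem 1 gives

$$
m^\star/N=(N_{\min}/N)\big(\Delta+O(\sqrt w)\big).
$$

To first order, this is also the fraction that must be falsified in a disclosed, representative audit set. Choosing canaries by group removes the factor $N_{\min}/N$.

**Corollary 1 (Detection independent of imbalance).** *Draw each canary independently by choosing a group with a fair coin and then a uniform member of that group. Retrieve its committed label through PIR, separately from $S$. Every labeling that passes the parity test with probability at least $1/2$ is detected with probability at least*

$$
1-\Big(1-\tfrac q2\big(\Delta-\tfrac32w\big)^+\Big)^k.
$$

*Proof.* Let $f_a$ be the fraction flipped in group $a$. By (7) with $u=0$, we have $g(x)\le\varepsilon+\frac32w$, so $f_0+f_1\ge\Delta-\frac32w$. Each canary exposes a flip with probability $q(f_0+f_1)/2$. ∎

### 4.4 Intermediate Results

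Write $Q_X(p)=\inf\{t:\Pr(X\le t)\ge p\}$, and let $Z$ be standard normal.

**Lemma 1 (One-sided quantiles).** *Let $W$ be a finite sum of independent centered variables, each supported on at most two points at distance at most $w$. Let $\sigma^2=\operatorname{Var}W$. For every real $u$,*

$$
|Q_W(\Phi(u))-\sigma u|\le wc(u).
$$

The proof is in Appendix A. By the Bernoulli representation, the lemma applies to $\pm(d_S-g)$. This gives (6) and (7).

**Lemma 2 (Stability of the margin).** *Let $x,y\in[0,1]^2$, $u\in\mathbb R$ and $\beta\ge0$. If $\|x-y\|_1\le|u|(\sigma(x)+\sigma(y))+\beta$, then*

$$
|u|\,|\sigma(x)-\sigma(y)|\le\tfrac98u^2w+\tfrac12\beta.
$$

*Proof.* Let $D$ be the left side, and put $\kappa=u^2w$ and $\Sigma=|u|(\sigma(x)+\sigma(y))\ge D$. We may assume $D>\kappa>0$. By (2), $D\Sigma\le\kappa(\Sigma+\beta)$. Hence

$$
\kappa\beta\ge(D-\kappa)\Sigma\ge(D-\kappa)D\ge2\kappa D-\tfrac94\kappa^2,
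$$

where the last step is $(D-\frac32\kappa)^2\ge0$. Divide by $2\kappa$. ∎

Handling both tails together gives a criterion valid in every regime.

**Theorem 3 (Two-sided passing criterion).** *For all attainable $x$ and all $\delta\in(0,1)$,*

$$
\big|Q_{|d_S|}(1-\delta)-Q_{|g(x)+\sigma(x)Z|}(1-\delta)\big|\le\eta_\star:=\frac{2+L/2}{n_{\min}}.
$$

The proof is in Appendix B. Passing with probability at least $1-\delta$ means exactly that $Q_{|d_S|}(1-\delta)\le\varepsilon$, so the next result follows immediately.

**Corollary 2 (All tolerances).** *Let $M(\tau)$ be the least cost of attainable rates satisfying $\Pr(|g(x)+\sigma(x)Z|>\tau)\le\delta$, with $M(\tau)=\infty$ if there are none. Then*

$$
M(\varepsilon+\eta_\star)\le m^\star\le M(\varepsilon-\eta_\star).
$$

## 5 Numerical Evaluation

We evaluate the bounds on three configurations of Godinot et al. (2026), treating their reported gaps as exact. They use $\delta=0.2$ and set $\varepsilon$ to half the gap. Since $\varepsilon<\gamma$, they report the best-effort cost of equalizing the rates. The actual cost can lie on either side of that figure.

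| Configuration | Reported flips | Bound on $m^\star$ |
|---|---|---|
| COMPAS, race | 156 | $75\le m^\star\le100$ for all base rates |
| CCD, marriage | 56 | $m^\star\ge550$ if both rates lie in $[0.12,0.88]$ |

For COMPAS, $(N_0,N_1)=(1831,947)$, $(n_0,n_1)=(916,473)$ and $\varepsilon=\Delta=0.082$. Applying (7) with $u=0$ gives $m^\star\ge947(0.082-1.5/473)>74$. After 100 minority flips, we have $0<g<0.0585$ and $\sigma<0.0201$, while $\varepsilon-\eta_\star>0.0760$. The Gaussian failure probability is below $\bar\Phi(0.87)+\bar\Phi(6)<0.2$, so Corollary 2 gives the upper bound.

For CCD, $(N_0,N_1)=(7353,6147)$, $(n_0,n_1)=(3677,3073)$ and $\varepsilon=\Delta=0.0045$. The constraint in $H(\varepsilon+\bar\eta)$ forces $\min(\xi,1-\xi)<0.0801$, and Theorem 2 gives the stated bound. The condition on the rates is our assumption, since they are not reported.

Finally, HateDay has $n_{\min}=1519$ and $\Delta=0.004$. With $k=50$ and $q=0.8$, Corollary 1 guarantees detection probability at least $5.8\%$. The reported figure for uniform canaries is $2.81\%$.

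## 6 Limitations, Discussion and Conclusion

### 6.1 Applicability

**Audited Model.** The lower bounds allow arbitrary changes to the labels, so they also hold for providers restricted to a model class. The matching attacks assume that individual outputs can be overridden.

**Audited Metric.** Appendix C covers demographic parity with many groups, equal opportunity and equalized odds. It requires strata that do not depend on the committed predictions, so it does not directly cover predictive parity.

### 6.2 Discussion

The results suggest three principles for audit design.

1. *Size the canary set using a necessary cost.* A sufficient flip count can overstate the detection probability.
2. *Allocate canaries by group.* The cheapest attacks usually concentrate on the minority, which uniform canaries rarely visit.
3. *Avoid tolerances below the sampling noise.* They make manipulation expensive, but they also reject honest providers with equal rates too often.

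**Limitations.** We treat the commitment and PIR as ideal. We measure a provider's maximum flip budget, not its expected number of flips. When both $\varepsilon$ and $\Delta$ have order $n_{\min}^{-1/2}$, our closed-form bounds need not match, and the characterization is the two-variable optimization in Corollary 2. The numerical constants are not optimized.

### 6.3 Conclusion

At a fixed positive tolerance, confidence level and sampling fraction, the cost of deceiving RESPIR is now determined to within a constant number of flips. At strict tolerances, it is governed by the cost of reducing the audit's variance. Natural next questions concern continuous outputs and the joint design of the sample and the canaries.

## Appendix A: Proof of Lemma 1

Rescale so that $w=1$, and discard constant summands. The case $\sigma=0$ is trivial, so let $\lambda=\sigma^2>0$. It suffices to prove that, for all real $u$,

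$$
\Pr(W\ge\sigma u+c(u))\le\bar\Phi(u). \tag{11}
$$

Indeed, (11) gives the upper quantile bound. Applied to $-W$ and $-u'$ with $u'<u$, it gives $\Pr(W\le\sigma u'-c(u'))<\Phi(u)$. Letting $u'\uparrow u$ gives the lower bound.

**A test function.** Put $\psi(s)=\lambda(e^s-1-s)$ and

$$
R_+(y)=\int_0^\infty e^{sy-\psi(s)}\,ds\quad(y\in\mathbb R),\qquad
R_-(y)=\int_{-\infty}^0e^{sy-\psi(s)}\,ds\quad(y>-\lambda).
$$

Both functions are positive and convex. The first increases and the second decreases. Integrating the derivative of $e^{sy-\psi(s)}$ in $s$ gives

$$
\lambda\big(R_\pm(y+1)-R_\pm(y)\big)-yR_\pm(y)=\pm1. \tag{12}
$$

By convexity and (12), $yR_-(y)$ is nondecreasing.

Fix $t>-\lambda$, and let $\alpha=R_-(t)/(R_-(t)+R_+(t))$. Define $f=\alpha R_+$ on $(-\infty,t]$ and $f=(1-\alpha)R_-$ on $[t,\infty)$. Then $f$ is continuous, and $f\le\alpha R_+$ everywhere. Let

$$
D(y)=\sup_{0<|h|\le1}\frac{f(y+h)-f(y)}h.
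$$

We claim that

$$
\lambda D(y)-yf(y)\le\alpha-\mathbf 1\{y\ge t+1\}. \tag{13}
$$

- For $y\le t$, convexity and $f\le\alpha R_+$ give $D(y)\le\alpha(R_+(y+1)-R_+(y))$. Apply (12).
- For $y\ge t+1$, all the chords lie over $[t,\infty)$, so $D(y)\le(1-\alpha)(R_-(y+1)-R_-(y))$. Apply (12) again.
- For $t<y<t+1$, each chord slope is either negative or a convex combination of a negative slope and a slope at most $D(t)$. Since $D(t)>0$, we have $D(y)\le D(t)$. Thus $\lambda D(y)\le\alpha+tf(t)\le\alpha+yf(y)$.

**The Stein inequality.** Suppose that the summand $X_i$ takes the values $a_i<b_i$, and let $W_i=W-X_i$. Direct computation gives

$$
\mathbb E[X_if(W)]=\operatorname{Var}(X_i)\,\mathbb E\,\frac{f(W_i+b_i)-f(W_i+a_i)}{b_i-a_i}.
$$

The interval $[W_i+a_i,W_i+b_i]$ has length at most 1 and has $W$ as an endpoint. The quotient is therefore at most $D(W)$. Summing over $i$ gives $\mathbb E[Wf(W)]\le\lambda\,\mathbb ED(W)$. Taking expectations in (13), we obtain

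$$
\Pr(W\ge t+1)\le\alpha.
$$

**Comparison with a normal law.** Set $\mu=\sigma+u/2$ and $t=\mu^2+\frac12-\lambda$. Then $t>-\lambda$ and $t+1=\sigma u+c(u)$. The substitution $r^2=\lambda e^s$ shows that $\alpha=\Pr(Y\le\sigma)$, where $Y$ has density proportional to $r^{2\mu^2}e^{-r^2}$ on $r>0$.

As in Fisher's square-root approximation to the chi-square law, compare $Y$ with $\mathcal N(\mu,1/4)$. The ratio of their densities vanishes for $r<0$. For $r>0$, its logarithmic derivative is

$$
\frac{2\mu^2}r-2r+4(r-\mu)=\frac{2(r-\mu)^2}r\ge0.
$$

The ratio is nondecreasing, so $Y$ stochastically dominates this normal law. Hence $\alpha\le\Phi(2(\sigma-\mu))=\bar\Phi(u)$, proving (11). ∎

## Appendix B: Proof of Theorem 3

Assume $\sigma>0$, since otherwise the two quantiles coincide. The error $wc(u)$ in Lemma 1 can be large for the farther tail. We compensate by transferring a little failure probability between the two tails.

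Put $\zeta=\sqrt{2L}$, $\kappa=w/(4\sigma)$ and $\eta_0=wc(\zeta)$. Then

$$
\eta_\star=\eta_0+w/2,\qquad wc(u)=\eta_0+\sigma\kappa(u^2-\zeta^2).
$$

For $u\in[\bar z,\infty]$, define $\chi(u)\in[z,\bar z]$ by $\bar\Phi(\chi(u))+\bar\Phi(u)=\delta$. By (4), $|\chi(u)|\le\zeta$. Consequently,

$$
wc(\chi(u))\le\eta_0,\qquad |\chi'(u)|=\frac{\phi(u)}{\phi(\chi(u))}\le e^{-(u^2-\zeta^2)/2}.
$$

Call a pair $\bar z\le u_1\le u_0\le\infty$, with $u_1$ finite, *admissible* if $u-u_1\le\kappa(u^2-\zeta^2)$ for all $u\in(u_1,u_0)$. For an admissible pair,

$$
\sigma\big(\chi(u_1)-\chi(u_0)\big)\le\sigma\int_{u_1}^\infty e^{-(u-u_1)/(2\kappa)}\,du=\frac w2. \tag{14}
$$

**Upper bound.** Let $\tau=Q_{|g+\sigma Z|}(1-\delta)$, and assume by symmetry that $g\ge0$. Then $u_0=(\tau+g)/\sigma\ge\bar z$ and $\chi(u_0)=(\tau-g)/\sigma$.

If $u_0\le\zeta$, put $u_1=u_0$. Otherwise, choose $u_1\in[\zeta,u_0]$ with $u_1+\kappa(u_1^2-\zeta^2)=u_0$. In either case the pair is admissible. The choice of $u_1$ and (14) give

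$$
-g+\sigma u_1+wc(u_1)\le\tau+\eta_0,\qquad g+\sigma\chi(u_1)+wc(\chi(u_1))\le\tau+\eta_\star.
$$

By (6), $\Pr(|d_S|>\tau+\eta_\star)\le\bar\Phi(u_1)+\bar\Phi(\chi(u_1))=\delta$.

**Lower bound.** Now let $\tau=Q_{|d_S|}(1-\delta)$. Replacing $d_S$ by $-d_S$ if necessary, assume that $\Pr(d_S<-\tau)\le\Pr(d_S>\tau)$. Write the smaller probability as $\bar\Phi(u_0)$, with $u_0\in[\bar z,\infty]$. The larger is at most $\bar\Phi(\chi(u_0))$. By (7),

$$
g+\sigma\chi(u_0)\le\tau+\eta_0,\qquad -g+\sigma\big(u-\kappa(u^2-\zeta^2)\big)\le\tau+\eta_0\quad\text{for real }u\le u_0.
$$

If $u_0\le\zeta$, put $u_1=u_0$. Otherwise, put

$$
u_1=\sup_{\zeta\le u<u_0}\big(u-\kappa(u^2-\zeta^2)\big),
$$

which is finite and lies in $[\zeta,u_0]$. In either case the pair is admissible, and $-g+\sigma u_1\le\tau+\eta_0$. By (14), $g+\sigma\chi(u_1)\le\tau+\eta_\star$. Hence $\Pr(|g+\sigma Z|>\tau+\eta_\star)\le\delta$. ∎

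## Appendix C: Many Groups, Other Metrics and Uniform Sampling

Partition $C$ into $G$ strata of sizes $N_a\ge2$, fixed independently of the committed labels. Let $x$ and $\hat x$ be the committed and sampled positive rates. The provider passes if $T(\hat x)\le\varepsilon$, where $T:\mathbb R^G\to\mathbb R$ is $K$-Lipschitz for the supremum norm.

The largest pairwise parity gap has $K=2$. So do equal opportunity and equalized odds, with strata defined by the protected attribute and the ground truth.

We consider two sampling designs.

- **Stratified.** The auditor samples a fixed number $\nu_a$ of points from stratum $a$.
- **Uniform.** The auditor samples $n\le N/2$ points from $C$, and $\nu_a=nN_a/N$. The rate of an unsampled stratum is defined arbitrarily.

With independent standard normal variables $Z_a$, put

$$
\nu=\min_a\nu_a,\quad \Lambda=L+\ln(6G\sqrt\nu),\quad \sigma_a^2=x_a(1-x_a)\frac{N_a-\nu_a}{\nu_a(N_a-1)},\quad \tilde x_a=x_a+\sigma_aZ_a.
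$$

**Theorem 4 (General passing criterion).** *Assume $\nu\ge1$. For uniform sampling, assume also $\nu\ge12\Lambda$. For every labeling and every $\delta\in(0,1)$,*

$$
\big|Q_{T(\hat x)}(1-\delta)-Q_{T(\tilde x)}(1-\delta)\big|\le\eta:=K(4+6\Lambda)/\nu.
$$

*Consequently, Corollary 2 holds with $\eta$ in place of $\eta_\star$, with $M$ defined by the constraint $\Pr(T(\tilde x)>\tau)\le\delta$ and the cost $\sum_aN_a|x_a-p_a|$.*

*Proof.* Draw the stratum sample sizes $n_a$ independently of the $Z_a$. Given these sizes, generate $\hat x_a$ as its conditional quantile at level $\Phi(Z_a)$. This produces the correct joint law. Let $\hat\sigma_a$ be the conditional standard deviation. When $n_a\ge1$, Lemma 1 gives

$$
|\hat x_a-x_a-\hat\sigma_aZ_a|\le c(Z_a)/n_a.
$$

Consider the event that, for all $a$,

$$
|Z_a|\le\sqrt{2\Lambda},\qquad |n_a-\nu_a|\le\sqrt{3\nu_a\Lambda}.
$$

The Chernoff bound for Bernoulli sums states that $\Pr(|n_a-\nu_a|>t\nu_a)\le2e^{-t^2\nu_a/3}$ for $0\le t\le1$. Together with the Gaussian tail bound, it shows that the event fails with probability at most

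$$
\beta:=3Ge^{-\Lambda}=e^{-L}/(2\sqrt\nu).
$$

On this event, $n_a\ge\nu_a/2$ in both designs. For stratified sampling, $\hat\sigma_a=\sigma_a$. For uniform sampling,

$$
\hat\sigma_a^2=\sigma_a^2(1+\omega_a),\qquad \omega_a=\frac{\nu_a-n_a}{n_a(1-n/N)},\qquad|\omega_a|\le4\sqrt{3\Lambda/\nu_a}.
$$

Since $\sigma_a\le1/(2\sqrt{\nu_a})$ and $|\sqrt{1+\omega}-1|\le|\omega|$, we obtain $|\hat\sigma_a-\sigma_a||Z_a|\le5\Lambda/\nu$. Also $c(Z_a)/n_a\le(3+\Lambda)/\nu$. Thus, with probability at least $1-\beta$,

$$
|T(\hat x)-T(\tilde x)|\le\eta_1:=K(3+6\Lambda)/\nu.
$$

It follows that

$$
Q_{T(\tilde x)}(1-\delta-\beta)-\eta_1\le Q_{T(\hat x)}(1-\delta)\le Q_{T(\tilde x)}(1-\delta+\beta)+\eta_1.
$$

The Gaussian isoperimetric inequality of Sudakov–Tsirelson and Borell (1975) states that enlarging a set of standard Gaussian measure $\Phi(u)$ by Euclidean distance $r$ gives measure at least $\Phi(u+r)$. The variable $T(\tilde x)$ is a $K/(2\sqrt\nu)$-Lipschitz function of $(Z_a)$. Applying the inequality to its sublevel sets gives, for $p<p'$,

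$$
Q_{T(\tilde x)}(p')-Q_{T(\tilde x)}(p)\le\frac K{2\sqrt\nu}\big(\Phi^{-1}(p')-\Phi^{-1}(p)\big).
$$

By (4), changing the level $1-\delta$ by $\beta$ moves the quantile by at most $\sqrt{2\pi}K/(4\nu)\le K/\nu$. This proves the theorem. ∎

**Theorem 1 without conditioning.** Take two groups and uniform sampling, under the hypotheses of Theorem 4 with $K=2$. Define $\sigma$ and $m^\circ$ using $\nu_a$ in place of $n_a$, and put $w=1/\nu$.

Theorem 4 with $T(x)=x_1-x_0$ gives (8) with the new value of $\eta$. The argument from (8) to (10) is deterministic and holds for any $\eta\ge0$. Since $N_{\min}/\nu=N/n$ and $z^2\le2\Lambda$, it gives

$$
m^\star\ge m^\circ(z)-(12+21\Lambda)\,N/n.
$$

Conversely, $g+\sigma Z$ satisfies (3) and (6), so the proof of Theorem 1(ii) applies to the Gaussian audit. By Theorem 4 with $T(x)=|x_1-x_0|$, the upper bound in (ii) holds for uniform sampling when its hypothesis and right side are evaluated at tolerance $\varepsilon-\eta$.
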